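# A Short Convergence Proof for the BOXSTEP Method

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The BOXSTEP Method
3. Application: line searches and rectangular boxes
4. Conclusion

## 1. Introduction

This note gives a short proof of the convergence theorem of Hogan, Marsten, and Blankenship [5]. Their BOXSTEP method repeatedly maximizes a function $v$, to within $\varepsilon\ge 0$, over the feasible points in a box of fixed size around the current point. It halts when an iteration gains at most $\varepsilon$. The theorem says that, for an upper semi-continuous concave function on a compact convex set, the method halts after finitely many iterations, with an error bounded by an explicit multiple of $\varepsilon$.

The idea of the proof is to look at the best point in the closure of the set of iterates. If the method ran forever, one of its boxes would contain this point. Once that box had been searched, no later iterate could improve on the result by more than $\varepsilon$. The very next iteration would therefore halt.

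The closest earlier argument is the one in [5, section 2]. (The journal version is [6]; our comparisons refer to the working paper.) It proves termination in three cases:

- **a)** If $\varepsilon>0$, an infinite run would drive the objective values to infinity.
- **b)** If $\varepsilon=0$ and some step ends in the interior of its box, concavity makes that local maximum global.
- **c)** If $\varepsilon=0$ and every step ends on the boundary, strictly increasing values force the iterates of an infinite run to stay apart from one another, which compactness forbids.

We replace all three by the single line (2.2) below. Case c) already uses the fact that a point lying in an old box cannot beat that box's solution. Arguing from limit points of the iterates is also classical; see Zangwill [8]. Our contribution is the choice of a maximizer over the closure, which removes the case distinction along with the separate arguments. The error estimate, obtained by moving part of the way toward a global optimum, is that of [5], and we only condense it.

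The same iteration has more recently been studied with balls in place of boxes [2, Appendix A]. For exact steps over Euclidean balls, Gruntkowska, Li, Rane, and Richtárik [3] prove finite termination from a decrease in the distance to a solution, and Richtárik and Li [7] sharpen the analysis. With boxes, the maximum-norm distance to a solution can increase, as Gruntkowska and Richtárik [4] point out. They prove a contraction of the objective gap for exact steps in any norm. Abdikarimova, Mahran, and Richtárik [1, after Theorem 4.5] treat perturbed Euclidean steps with bounded sublevel sets. They first prove a linear rate and then use compactness to deduce finite arrival near the solution set. These papers aim at rates, which are not part of the BOXSTEP theorem, and the proof below needs none.

Section 2 states the method and proves the theorem in full. Section 3 notes two variants that the same proof covers, and section 4 concludes.

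## 2. The BOXSTEP Method

We keep the notation of [5]. The problem is

$$
(P)\qquad \max_{y\in Y} v(y),
$$

where $Y\subseteq\mathbb R^n$ is non-empty and $v:Y\to\mathbb R$. Fix a tolerance $\varepsilon\ge0$ and a box size $\beta>0$, and write

$$
B(y)=\{x\in Y:\ \|x-y\|_\infty\le\beta\}.
$$

**BOXSTEP Method**

**Step 1:** Start from any $y^1\in Y$, with $t=1$.

**Step 2:** Find an $\varepsilon$-optimal point of $B(y^t)$, that is, a point $y^{t+1}\in B(y^t)$ such that

$$
v(x)\le v(y^{t+1})+\varepsilon\qquad\text{for all }x\in B(y^t). \tag{2.1}
$$

**Step 3:** Halt if $v(y^{t+1})\le v(y^t)+\varepsilon$. If not, increase $t$ by one and repeat Step 2.

The only result we quote is the theorem of Weierstrass: *an upper semi-continuous real-valued function on a non-empty compact set attains its maximum.* It is also used in [5], and it is what guarantees that $(P)$ has a solution. For $Y$ compact and $v$ upper semi-continuous, put

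$$
v^*=\max_{y\in Y}v(y),\qquad
\delta=\max_{x,y\in Y}\|x-y\|_2,\qquad
\lambda=\min\{\beta/\delta,\,1\},
$$

with $\lambda=1$ if $\delta=0$. Thus $0<\lambda\le1$ and $\lambda\delta\le\beta$.

**Theorem** (Hogan, Marsten, and Blankenship [5])**:** *Let $Y$ be compact and convex, and let $v$ be upper semi-continuous and concave on $Y$. For any $\varepsilon\ge0$ and $\beta>0$, every run of the BOXSTEP method halts at some finite iteration $T$, and*

$$
v(y^T)\ge v^*-2\varepsilon/\lambda .
$$

**Proof:** Suppose that a run never halts. The closure of $\{y^1,y^2,\dots\}$ is a compact subset of $Y$; let $z$ maximize $v$ over it. Since $z$ is in this closure and $\beta>0$, we have $z\in B(y^t)$ for some $t$. The choice of $z$ and (2.1) give

$$
v(y^{t+2})\le v(z)\le v(y^{t+1})+\varepsilon. \tag{2.2}
$$

So Step 3 halts the run at iteration $t+1$, a contradiction.

Now let $T$ be the last iteration, and choose $y^*\in Y$ with $v(y^*)=v^*$. The point $w=y^T+\lambda(y^*-y^T)$ lies in $B(y^T)$, because $Y$ is convex and $\|w-y^T\|_\infty\le\lambda\delta\le\beta$. Concavity, (2.1), and the test in Step 3 give, in that order,

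$$
\lambda\bigl(v^*-v(y^T)\bigr)\le v(w)-v(y^T)\le v(y^{T+1})+\varepsilon-v(y^T)\le2\varepsilon. \tag{2.3}
$$

Q.E.D.

In particular, for $\varepsilon=0$ the method finds an exact maximizer in finitely many iterations.

One may also return the last point computed, $y^{T+1}$, in place of the last center $y^T$. Indeed, (2.1), concavity, and (2.3) yield

$$
v^*-v(y^{T+1})\le v^*-v(w)+\varepsilon
\le(1-\lambda)\bigl(v^*-v(y^T)\bigr)+\varepsilon
\le 2\varepsilon/\lambda-\varepsilon .
$$

The constant in the theorem cannot be reduced. Take $Y=[0,1]$, $v(y)=y$, $0<\beta\le1$, and $\varepsilon=\beta/2$, so that $\lambda=\beta$. From $y^1=0$, Step 2 may return $y^2=\beta/2$. The run then halts with $T=1$ and $v^*-v(y^1)=1=2\varepsilon/\lambda$.

## 3. Application: line searches and rectangular boxes

The proof uses only two properties of Step 2: that $y^{t+1}\in Y$, and that (2.1) holds. It never uses the length of a step or the position of $y^{t+1}$ relative to the box. Under the same hypotheses on $Y$ and $v$, the theorem therefore holds for any version of Step 2 with these two properties. Here are two examples.

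The first is the line search of [5, section 2], which replaces $y^{t+1}$ by a best feasible point of the form $y^t+\theta(y^{t+1}-y^t)$ with $\theta\ge1$. Since $\theta=1$ is allowed, the replacement cannot lower $v(y^{t+1})$, so (2.1) persists. This recovers the observation in [5] that the theorem survives a line search.

The second is the use of rectangular boxes, or of boxes that change during the run, as in [5, sections 5 and 8]. Suppose that iteration $t$ finds an $\varepsilon$-optimal point of

$$
\{x\in Y:\ |x_i-y^t_i|\le\beta^t_i\ \text{ for } i=1,\dots,n\},
$$

where $\beta_i^t\ge\beta>0$ for all $i$ and $t$. This set contains $B(y^t)$, so (2.1) holds. The theorem applies with $\lambda$ computed from the common lower bound $\beta$.

## 4. Conclusion

The BOXSTEP theorem follows from applying the defining inequality (2.1) at two points. At the best point in the closure of the iterates, it gives termination for all $\varepsilon\ge0$ at once, using compactness and upper semi-continuity but neither convexity nor concavity. At a point on the segment from the last center to a global optimum, it gives the error bound, and this is the only place where the convexity of $Y$ and the concavity of $v$ enter.
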